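# Generalised Integer Programming over Finite Domains: The Five Levels of Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problem MAX SOL(Γ), a linear function with non-negative weights is maximised over the domain $\{0,\dots,d\}$, subject to constraints from a fixed finite set Γ of relations. We classify its approximability for every $d$ and every Γ. The problem is in **PO**, or **APX**-complete, or **poly-APX**-complete, or it is **NP**-hard to find a solution of positive measure, or it is **NP**-hard to find any solution. The cases are separated by decidable algebraic conditions. Every **APX**-complete case of the classification is approximable within $(2+o(1))\,d\ln d$. As a bound for all these cases, this is asymptotically optimal as $d\to\infty$ unless **P** = **NP**.

## 1 Introduction

An integer program with bounded variables has a linear objective and linear constraints. If the objective is kept, with non-negative coefficients, and the constraints are drawn from a set Γ of relations over $\{0,\dots,d\}$, one obtains the problem MAX SOL(Γ). It covers independent set, bounded integer programming and optimisation over systems of group equations.

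For $d=1$ the problem is called MAX ONES. Khanna et al. [15] showed that it has five levels of approximability, namely those listed in the abstract. For larger $d$, Jonsson and Nordh [13] studied relations given by clauses of regular signed logic. They proved that MAX SOL is then in **PO** or **APX**-hard, and obtained similar dichotomies for minimisation (MIN SOL) and for arbitrary weights (MAX AW SOL). They proposed two extensions: a classification as fine as the Boolean one, and a treatment of arbitrary relations.

Several parts of this programme have since been carried out. Jonsson, Kuivinen and Nordh [12] classified the languages that contain all permutation relations, and the maximal languages on at most four elements. Jonsson and Thapper [14] examined further families and found support for the hypothesis that the five levels persist on all finite domains. Thapper and Živný [18] determined, for every Γ, whether *exact* optimisation is polynomial-time solvable or **NP**-hard. Feasibility is settled by the theorem of Bulatov [3] and Zhuk [20]. Recent work on constant ratios [6, 10] concerns minimisation with arbitrary unary costs.

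Our main results are as follows.

- The five-level classification holds for weighted MAX SOL(Γ), for every finite Γ over every finite domain (Theorem 8). This gives both extensions proposed in [13] for MAX SOL and proves the hypothesis of [14].
- All **APX**-complete cases of the classification are approximable within $(2+o(1))\,d\ln d$, and a matching lower bound holds for some of them (Theorems 8 and 9). In the **poly-APX**-complete cases, ratio $n^{1-\varepsilon}$ is **NP**-hard, where $n$ counts the variables of positive weight.
- The dichotomies between **PO** and **APX**-hardness for MIN SOL and MAX AW SOL extend to all finite languages (Theorem 20).

The main new ingredient concerns the border of **APX**. We show that either Γ defines a binary relation that encodes independent sets, or it has ternary polymorphisms that merge solutions. A merge can destroy non-zero values as well as create them. We therefore keep a growing list of solutions, and a potential argument shows that a good one appears after polynomially many merges.

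Sections 2 and 3 give definitions and the known results that we use. Section 4 treats MAX SOL, Section 5 treats the two variants, and Section 6 lists open questions. The lower bound on the ratio is proved in the appendix.

## 2 Integer programming and constraint languages

Fix $d\ge1$ and a domain $D$ with $\{0,d\}\subseteq D\subseteq\{0,\dots,d\}$. Put $D^+=D\setminus\{0\}$. A *constraint language* Γ is a finite set of relations over $D$. An instance of CSP(Γ) has a set $V$ of variables and a set of constraints $R(v_1,\dots,v_r)$ with $R\in\Gamma$. A *solution* is a map $s:V\to D$ that satisfies all constraints.

**Definition 1.** MAX SOL(Γ) is the following maximisation problem.

**Instance:** An instance of CSP(Γ) with weights $w:V\to\mathbb N$, written in binary. Zero weights are allowed.

**Solution:** A solution $s$ of the CSP instance.

**Measure:** $m(s)=\sum_{v\in V}w(v)s(v)$.

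MIN SOL(Γ) minimises the same measure. MAX AW SOL(Γ) maximises it with weights in $\mathbb Z$.

We write $w(U)=\sum_{v\in U}w(v)$, and $n$ always denotes the number of variables of positive weight. The harmonic numbers are $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$.

*Example 2.* The *clausal* languages of [13] consist of relations defined by disjunctions of literals $x\ge a$ and $x\le b$. Over $\{0,1\}$, the single clause $x\le0\vee y\le0$ gives weighted INDEPENDENT SET.

## 3 Methods

### 3.1 Approximability and reductions

We follow [2, 15]. A solution to a maximisation instance is *$r$-approximate* if its measure is at least $\mathrm{OPT}/r$. The classes **PO**, **APX** and **poly-APX** consist of the **NPO** problems for which ratio 1, a constant ratio and a polynomial ratio, respectively, can be achieved in polynomial time.

Both kinds of reduction that we use map an instance $I$ to an instance $I'$, and each solution of $I'$ back to a solution of $I$, in polynomial time.

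- In an *A-reduction*, $r$-approximate solutions are mapped to $O(r)$-approximate solutions.
- In an *L-reduction*, $\mathrm{OPT}(I')=O(\mathrm{OPT}(I))$, and mapping a solution back increases its additive error by at most a constant factor.

Weighted INDEPENDENT SET is **poly-APX**-complete under A-reductions [15]. Even with unit weights, it is **NP**-hard to approximate within $N^{1-\varepsilon}$ on $N$-vertex graphs, for every $\varepsilon>0$ [21]. On unweighted cubic graphs it is **APX**-complete [1]. An L-reduction from this last problem proves **APX**-hardness under AP-reductions [2, Lemma 8.2].

### 3.2 Algebraic framework

Operations on $D$ act on tuples and on assignments coordinatewise. A *polymorphism* of Γ is an operation under which every relation of Γ is invariant. Polymorphisms map solutions to solutions. They form a *clone*, that is, they include the projections and are closed under composition.

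A relation is *pp-definable* from a set Δ of relations if it can be defined using Δ, equality, conjunction and existential quantification. For finite or infinite Δ, a non-empty relation is pp-definable from Δ exactly when it is invariant under all polymorphisms of Δ [8].

**Lemma 3 ([13, Lemma 4 and its proof]).** *Let $R$ be pp-definable from Γ. There is a polynomial-time reduction from* MAX SOL($\{R\}$) *to* MAX SOL(Γ) *that preserves the optimum, maps solutions back with the same measure, and does not increase $n$.*

The *canonical instance* of Γ has a variable $y_c$ for each $c\in D$, and a constraint $R(y_{c_1},\dots,y_{c_r})$ for each $R\in\Gamma$ and $(c_1,\dots,c_r)\in R$. Its solutions are the unary polymorphisms of Γ.

A *Siggers operation* is a 4-ary operation $t$ satisfying $t(x,y,x,z)=t(y,x,z,y)$. A *weak near-unanimity* (WNU) operation satisfies
$$f(y,x,\dots,x)=f(x,y,x,\dots,x)=\dots=f(x,\dots,x,y).$$
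We do not require either kind to be *idempotent*, that is, to satisfy $f(x,\dots,x)=x$.

**Theorem 4 ([3, 20]; see [5] for the search version).** *If Γ has a Siggers polymorphism, then* CSP(Γ) *is in* **P**, *and a solution can be found in polynomial time whenever one exists. Otherwise* CSP(Γ) *is* **NP**-*complete.*

For $\mathbb W\in\{\mathbb N,\mathbb Z\}$, a *$\mathbb W$-instance* is an instance over Γ with weights in $\mathbb W$ whose measure is to be maximised.

**Definition 5.** The *support clone* $\mathrm{Supp}_{\mathbb W}(\Gamma)$ consists of the polymorphisms of Γ that preserve the set of optimal solutions of every $\mathbb W$-instance. A clone satisfies the *bounded width condition* if it contains WNU operations of all arities $k\ge3$.

By [18, Lemma 2.9], this is the support clone, in the sense of that paper, of Γ together with the cost function $x\mapsto-x$. When $\mathbb W=\mathbb Z$, the cost function $x\mapsto x$ is added as well.

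**Theorem 6 ([18, Theorem 3.3]).** *If $\mathrm{Supp}_{\mathbb W}(\Gamma)$ satisfies the bounded width condition, then the $(2,3)$ Sherali–Adams relaxation decides feasibility and gives the exact optimum of every $\mathbb W$-instance.*

The weights enter this linear program only as coefficients of the objective, so it is solvable in polynomial time. To obtain an optimal solution on the variables $v_1,\dots,v_N$, replace $w(v_i)$ by $(d+1)^Nw(v_i)+(d+1)^{i-1}$. The new optimum, taken modulo $(d+1)^N$ and written in base $d+1$, spells out such a solution.

**Theorem 7 ([9, 11, 17, 19]).** *Let $\mathcal K$ be a clone of idempotent operations on a finite set $K$ that violates the bounded width condition. Then there are a set $B\subseteq K$, a non-trivial finite Abelian group $G$ and a surjection $\varphi:B\to G$ such that, for every $\gamma\in G$, the relation*
$$T_\gamma=\{(x,y,z)\in B^3\mid\varphi(x)+\varphi(y)+\varphi(z)=\gamma\}$$
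*is invariant under $\mathcal K$.*

The cited results combine as follows. By [9, 11], the variety generated by $(K,\mathcal K)$ admits the unary or the affine type. By [17, 19], some quotient of a subalgebra $B$ is then either a two-element algebra of projections or a non-trivial affine algebra. In both cases its operations have the form $\sum_i r_ix_i$, where the $r_i$ are endomorphisms of an Abelian group that sum to the identity. Such operations preserve each equation $x+y+z=\gamma$.

## 4 Approximability of MAX SOL

The classification uses four conditions on Γ.

- **(BW)** $\mathrm{Supp}_{\mathbb N}(\Gamma)$ satisfies the bounded width condition.
- **(M)** For every $a\in D^+$ there is a ternary polymorphism $g$ with $g(0,a,0)=g(0,0,a)\ne0$.
- **(P)** For every $a\in D^+$ there is a Siggers polymorphism $t$ with $t(a,a,a,a)\neq0$.
- **(S)** There is a Siggers polymorphism.

**Theorem 8.** *Let Γ be any finite constraint language over $D$.*

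1. *If* (BW) *holds, then* MAX SOL(Γ) *is in* **PO**.
2. *Otherwise, if* (P) *and* (M) *hold, then it is* **APX**-*complete. It is approximable within $d\,(1+(2+\varepsilon)H_d)$ for every fixed $\varepsilon>0$.*
3. *Otherwise, if* (P) *holds, then it is* **poly-APX**-*complete. It is approximable within $dn$, and* **NP**-*hard to approximate within $n^{1-\varepsilon}$ for every $0<\varepsilon<1$.*
4. *Otherwise, if* (S) *holds, then a solution can be found in polynomial time whenever one exists, but it is* **NP**-*hard to decide whether there is one of positive measure.*
5. *Otherwise, it is* **NP**-*hard to decide whether there is a solution.*

With $\varepsilon=1/d$, the ratio in case 2 is $(2+o(1))\,d\ln d$. The next theorem, proved in Appendix A, shows that even the leading constant is correct.

**Theorem 9.** *For all large $d$ there is a language $\Gamma_d$ over $\{0,\dots,d\}$ that satisfies* (P) *and* (M), *and for which* MAX SOL($\Gamma_d$) *is* **NP**-*hard to approximate within $(2-o(1))\,d\ln d$.*

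Sections 4.1–4.3 prove the parts of Theorem 8, and Section 4.4 assembles them.

### 4.1 Approximation algorithms

For $a,b\in D^+$, write $a\preceq b$ if some unary polymorphism maps $a$ to $b$. This is a preorder. Let $\Gamma^{b}$ denote Γ together with the unary relation $\{b\}$.

The first lemma weakens the hypothesis of [12, Lemma 4.2], which requires tractability with all constants present.

**Lemma 10.** *Assume* (P). *Given an instance and a variable $v$, one can find in polynomial time a solution with $s(v)\ne0$, or determine that there is none. Moreover,* MAX SOL(Γ) *is approximable within $dn$.*

*Proof.* For each $a\in D^+$ choose a Siggers polymorphism $t_a$ such that $\sigma(a):=t_a(a,a,a,a)$ is non-zero. Then $a\preceq\sigma(a)$. Iterating σ shows that every $a\in D^+$ satisfies $a\preceq b$ for some periodic point $b$ of σ. Hence, if $v$ is non-zero in some solution, it takes a periodic value in some solution.

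If $b$ is periodic, then $\sigma(b)\preceq b$. Let $e$ be a unary polymorphism with $e(\sigma(b))=b$. Then $e\circ t_b$ is a Siggers polymorphism of $\Gamma^{b}$. By Theorem 4, we can therefore try the constraint $v=b$ for each periodic $b$.

For the approximation, take a heaviest variable $v$ that can be non-zero, and return a solution in which it is. The measure is at least $w(v)$, while $\mathrm{OPT}\le dn\,w(v)$. If there is no such variable, every solution is optimal, and Theorem 4 applies because (P) implies (S). □

Lemma 10 gives a separate solution for each variable. The next lemma merges such solutions. Its analysis uses a harmonic potential, a device familiar from Rosenthal's work on congestion games [16].

**Lemma 11.** *Assume* (M), *and fix $\varepsilon>0$ and $a\in D^+$. Suppose that we are given a solution $z$, a set $U$ of variables on which $z$ is zero, and for each $v\in U$ a solution $s_v$ with $s_v(v)=a$. Then one can find in polynomial time a solution $x$ with*
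$$w(\{v\in U\mid x(v)\ne0\})\ \ge\ \frac{w(U)}{2+\varepsilon}.\tag{1}$$

*Proof.* For $c,c'\in D^+$, write $c\to c'$ if some ternary polymorphism $g$ has $g(0,c,0)=g(0,0,c)=c'$. This relation is transitive: if $g$ witnesses $c\to c'$ and $g'$ witnesses $c'\to c''$, then $g'(u_1,g(u_1,u_2,u_3),u_1)$ witnesses $c\to c''$. By (M), every element of the finite set $D^+$ has a successor. Hence $a\to b\to b$ for some $b\in D^+$. Fix polymorphisms $f$ and $g$ with
$$f(0,a,0)=b,\qquad g(0,b,0)=g(0,0,b)=b.$$

Put $W=w(U)$, $u=|U|$ and $\delta=\varepsilon/(2+\varepsilon)$. We may assume $W>0$. We maintain a list $x_1,\dots,x_N$ of solutions, with repetitions allowed. Initially it consists of the $u$ solutions $f(z,s_v,z)$, $v\in U$. For $v\in U$, let
$$p_v=|\{i\mid x_i(v)=b\}|,\qquad q_v=|\{i\mid x_i(v)=0\}|.$$
The initial list ensures that $p_v\ge1$. The *gain* of a solution $y$ is
$$\sum_{v\in U:\ y(v)=b}\frac{w(v)}{p_v}.$$
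As long as no member of the list satisfies (1), we compute the $N^2$ solutions $g(z,x_i,x_j)$ and append one of largest gain.

Consider one such step. Since (1) fails, each $x_i$ is zero on a subset of $U$ of weight greater than $W-W/(2+\varepsilon)=(1+\delta)W/2$. Summing over $i$ gives
$$\sum_{v\in U}w(v)q_v\ \ge\ \frac{(1+\delta)NW}{2}.$$
Since $z(v)=0$, the solution $g(z,x_i,x_j)$ has value $b$ at $v$ whenever $(x_i(v),x_j(v))$ is $(b,0)$ or $(0,b)$. There are $2p_vq_v$ such pairs $(i,j)$. The average gain, and hence the largest gain, is therefore at least
$$\frac1{N^2}\sum_{v\in U}2p_vq_v\,\frac{w(v)}{p_v}\ \ge\ \frac{(1+\delta)W}{N}.\tag{2}$$

Now let $\Phi=\sum_{v\in U}w(v)H_{p_v-1}$. Appending a solution increases Φ by exactly its gain. Also, $0\le\Phi\le WH_{N-1}$ when the list has length $N$. If the list reaches length $N$, then (2) gives
$$(1+\delta)(H_{N-1}-H_{u-1})\le H_{N-1}.$$
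It follows that
$$\ln N\le H_{N-1}\le(1+1/\delta)H_{u-1}\le(1+1/\delta)(1+\ln u).$$
Thus $N\le(3u)^{1+1/\delta}$. The procedure stops after polynomially many steps, and it stops only when (1) holds. □

**Lemma 12.** *If* (P) *and* (M) *hold, then* MAX SOL(Γ) *is approximable within $d\,(1+(2+\varepsilon)H_d)$ for every fixed $\varepsilon>0$.*

*Proof.* Find a solution $z$ by Theorem 4. By Lemma 10, compute the set $V^+$ of variables that are non-zero in some solution, and for each $v\in V^+$ a solution $s_v$ with $s_v(v)\ne0$. Let $Z=\{v\in V^+\mid z(v)=0\}$. Now run the following loop.

1. Partition $Z$ into the sets $Z_a=\{v\in Z\mid s_v(v)=a\}$, $a\in D^+$.
2. For each $a$, apply Lemma 11 to $Z_a$, obtaining a solution $x_a$.
3. If $0<x_a(v)<a$ for some $a$ and some $v\in Z_a$, replace $s_v$ by $x_a$ and return to step 1.

Each repetition decreases $\sum_{v\in Z}s_v(v)$, so there are at most $d|V|$ repetitions. At the end, output the best of $z$ and the $x_a$, and let μ be its measure.

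Every non-zero value of $x_a$ on $Z_a$ is now at least $a$. Hence $\mu\ge a\,w(Z_a)/(2+\varepsilon)$ for each $a$. We also have $\mu\ge m(z)\ge w(V^+\setminus Z)$. Consequently,
$$\mathrm{OPT}\le d\,w(V^+)\le d\Big(\mu+\sum_{a\in D^+}\frac{(2+\varepsilon)\mu}{a}\Big)\le d\,(1+(2+\varepsilon)H_d)\,\mu.\qquad\square$$

### 4.2 Hardness beyond APX

We next show that both hypotheses of Lemma 12 are needed. The first proof adapts the use of the canonical instance to simulate constants in [4].

**Lemma 13.** *If* (P) *fails, then it is* **NP**-*hard to decide whether an instance of* MAX SOL(Γ) *has a solution of positive measure.*

*Proof.* Suppose that (P) fails at $a$. Choose $b\in D^+$ with $a\preceq b$ that is maximal, in the sense that $b\preceq c$ implies $c\preceq b$ for all $c\in D^+$. Let $e$ be a unary polymorphism with $e(a)=b$. If $\Gamma^{b}$ had a Siggers polymorphism $t$, then $t(e(x_1),\dots,e(x_4))$ would witness (P) at $a$. So CSP($\Gamma^{b}$) is **NP**-complete.

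Take an instance $I$ of CSP($\Gamma^{b}$) and add a disjoint copy of the canonical instance of Γ. Identify with $y_b$ all variables constrained by $\{b\}$, and delete those constraints. Give $y_b$ weight 1 and all other variables weight 0.

A solution of $I$ extends, by $y_c\mapsto c$, to a solution of measure $b>0$. Conversely, let $s$ be a solution with $s(y_b)\ne0$. The map $c\mapsto s(y_c)$ is a unary polymorphism, so $b\preceq s(y_b)$. By maximality, some unary polymorphism $e'$ sends $s(y_b)$ to $b$. Then $e'\circ s$ gives a solution of $I$. □

The relation $\{(0,0),(a,0),(0,a)\}$ is known to give a **poly-APX**-complete problem [12, Lemma 4.4]. The next proof shows that hardness survives the addition of further tuples, provided that none of them is a non-zero loop.

**Lemma 14.** *If* (M) *fails, then* MAX SOL(Γ) *is* **poly-APX**-*hard, and it is* **NP**-*hard to approximate within $n^{1-\varepsilon}$ for every $0<\varepsilon<1$.*

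*Proof.* Suppose that (M) fails at $a$, and let
$$R=\{(g(0,a,0),\,g(0,0,a))\mid g\text{ is a ternary polymorphism of }\Gamma\}.$$
This relation is invariant under all polymorphisms, so it is pp-definable from Γ. The three projections show that it contains $(0,0)$, $(a,0)$ and $(0,a)$. By the choice of $a$, it contains no pair $(c,c)$ with $c\ne0$.

Take a vertex-weighted graph whose heaviest independent set has weight α, and impose $R(u,v)$ on each edge $uv$. Assigning $a$ to an independent set and 0 elsewhere gives a solution, so $\mathrm{OPT}\ge\alpha$. Conversely, for any solution $s$, each set $s^{-1}(c)$ with $c\in D^+$ is independent. The heaviest of these sets has weight at least $m(s)/d^2$.

An $r$-approximate solution thus gives a $d^2r$-approximate independent set. Together with Lemma 3, this is an A-reduction in which $n$ is at most the number of vertices. Both claims now follow from Section 3.1. □

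### 4.3 APX-hardness

When (BW) fails, **NP**-hardness is known from [18], where the failure of the bounded width condition is also exploited through equations over an Abelian group. Here we need a reduction that preserves approximation.

Throughout this subsection, fix $\mathbb W\in\{\mathbb N,\mathbb Z\}$ and put $\mathcal S=\mathrm{Supp}_{\mathbb W}(\Gamma)$. Call a relation *opt-definable* if it has the form
$$\{(s(v_1),\dots,s(v_r))\mid s\text{ is an optimal solution of }J\}$$
for a satisfiable $\mathbb W$-instance $J$ and variables $v_1,\dots,v_r$, not necessarily distinct.

**Lemma 15.**

(a) *A non-empty relation is opt-definable if and only if it is invariant under $\mathcal S$.*

(b) *If $R$ is opt-definable and ℓ is a linear form with coefficients in $\mathbb N$, then the set of tuples of $R$ that maximise ℓ is opt-definable.*

*Proof.* Zero weights show that equality and the non-empty relations of Γ are opt-definable. So $\mathcal S$ is exactly the clone of polymorphisms of the opt-definable relations. This gives one direction of (a).

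It also shows that a non-empty $\mathcal S$-invariant relation has a pp-definition whose atoms are opt-definable. Replace each atom by a copy of its defining instance, identify variables as the formula prescribes, and add the weights of identified variables. Since the formula is satisfiable, some solution is optimal in all copies at once. The optimal solutions are therefore exactly those that are optimal in every copy. This proves (a).

For (b), multiply the weights of the defining instance by an integer greater than every value of ℓ on $R$. Then add the coefficients of ℓ to the weights of $v_1,\dots,v_r$. □

Let $K$ be the set of $c\in D$ for which $\{c\}$ is opt-definable. This set takes over the role of the max-core in [13].

**Lemma 16.**

(a) *Some unary $e\in\mathcal S$ maps $D$ into $K$ and fixes $K$ pointwise.*

(b) *Any solution $s$ of a $\mathbb W$-instance can be turned, in polynomial time, into a solution with values in $K$ and measure at least $m(s)$.*

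*Proof.* The lexicographically largest tuple of a relation is the unique maximiser of a linear form whose coefficients are powers of $d+1$. By Lemma 15(b), the lexicographically largest tuple of an opt-definable relation therefore has all its entries in $K$.

For (a), view the unary members of $\mathcal S$ as a relation of arity $|D|$. It is non-empty and $\mathcal S$-invariant, and hence opt-definable. Let $e$ be its lexicographically largest member. Then $e(D)\subseteq K$, and $e$ preserves $\{c\}$ for each $c\in K$.

For (b), give the variable $y_c$ of the canonical instance the weight $w(s^{-1}(c))$. A unary polymorphism $e'$ then has measure $m(e'\circ s)$ in this instance, and the identity has measure $m(s)$. The lexicographically largest optimal $e'$ has values in $K$, so $e'\circ s$ is as required. There are only constantly many maps $e'$ to try. □

**Lemma 17.** *If $\mathcal S$ violates the bounded width condition, then there are $q<p$ in $K$ and an opt-definable binary relation $R$ with*
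$$R\cap K^2=\{(q,q),(q,p),(p,q)\}.$$

*Proof.* Let $e$ be as in Lemma 16(a). Let $\mathcal K$ consist of the restrictions to $K$ of those operations in $\mathcal S$ that preserve $K$. This is an idempotent clone, and it contains the restriction of $e\circ f$ for every $f\in\mathcal S$. If $f\in\mathcal S$ restricts to a WNU operation on $K$, then $f(e(x_1),\dots,e(x_k))$ is a WNU operation in $\mathcal S$. So $\mathcal K$ also violates the bounded width condition. Take $B$, $G$ and φ from Theorem 7.

For a non-empty $\mathcal K$-invariant relation $Y\subseteq K^r$, let
$$\widehat Y=\{f(t_1,\dots,t_k)\mid f\in\mathcal S,\ t_1,\dots,t_k\in Y\}.$$
This relation is opt-definable by Lemma 15(a). A tuple $f(t_1,\dots,t_k)$ that lies in $K^r$ equals $(e\circ f)(t_1,\dots,t_k)$, which is in $Y$. Thus
$$\widehat Y\cap K^r=Y.\tag{3}$$

Let $p=\max B$. Subtracting a constant from φ only permutes the relations $T_\gamma$, so we may assume $\varphi(p)=0$. Let $q$ be the largest element of $B$ with $\varphi(q)\ne0$, and put $T=T_{\varphi(q)}$. Each tuple of $T$ has an entry with non-zero image under φ. That entry is at most $q$, and the other two are at most $p$. The tuples of largest sum in $T$ therefore form the relation
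$$O=\{(q,p,p),(p,q,p),(p,p,q)\}.$$

Let $Q$ be the set of tuples of largest sum in $\widehat T$. By Lemma 15, $Q$ is $\mathcal S$-invariant. Hence $Q\cap K^3$ contains $e(Q)$ and is non-empty. By (3), it follows that $Q\cap K^3=O$. In particular, $O$ is $\mathcal K$-invariant.

Finally, consider the relation $Y(x,y)$ defined by
$$\exists x',y',z,u,u':\ O(u,u,u')\wedge O(x,x',u)\wedge O(y,y',u)\wedge O(x',y',z).$$
The first atom forces $u=p$. The next two say that $\{x,x'\}=\{y,y'\}=\{p,q\}$. The last one excludes exactly the case $x'=y'=q$. So $Y=\{(q,q),(q,p),(p,q)\}$, and $Y$ is $\mathcal K$-invariant. By (3), we can take $R=\widehat Y$. □

**Lemma 18.** *Suppose that $\mathcal S$ violates the bounded width condition. From a cubic graph $(X,E)$ with independence number α, one can construct in polynomial time a satisfiable $\mathbb W$-instance $I$ with the following properties.*

(a) *The absolute values of the weights sum to $O(\alpha)$.*

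(b) *Every solution $s$ yields, in polynomial time, an independent set $U$ with $\alpha-|U|\le\mathrm{OPT}(I)-m(s)$.*

*In particular, if* (BW) *fails, then* MAX SOL(Γ) *is* **APX**-*hard.*

*Proof.* Let $J$, $v_1$, $v_2$ define the relation $R$ of Lemma 17. The two variables are distinct because $(p,q)\in R$. For each edge, take a copy of $J$ with its weights multiplied by $2d$, and identify $v_1,v_2$ with the ends of the edge. Add the weights of identified variables, and add 1 to the weight of each vertex. This is the instance $I$. Property (a) holds because $J$ is fixed, $|E|=3|X|/2$ and $|X|\le4\alpha$.

Put $\kappa=2d\,|E|\,\mathrm{OPT}(J)+q|X|$. Assign $p$ to a maximum independent set and $q$ to the other vertices, and extend this assignment to an optimal solution of each copy of $J$. This shows that
$$\mathrm{OPT}(I)\ge\kappa+(p-q)\alpha.$$

Now let $s$ be any solution. By Lemma 16(b), we may assume that its values lie in $K$. Call an edge *bad* if $s$ is not optimal on its copy of $J$, and let β be the number of bad edges. On every other edge, the pair of values lies in $R\cap K^2$. Let $U$ be the set of vertices that have value $p$ and meet no bad edge. Then $U$ is independent, and all other vertices that meet no bad edge have value $q$.

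Each bad copy falls short of its optimum by at least $2d$. At most $2\beta$ vertices meet a bad edge, and each has value at most $d$. Hence
$$m(s)\le2d\,\big(|E|\,\mathrm{OPT}(J)-\beta\big)+q|X|+(p-q)|U|+2d\beta=\kappa+(p-q)|U|.$$
Since $p-q\ge1$, property (b) follows. For $\mathbb W=\mathbb N$, properties (a) and (b) give an L-reduction. □

### 4.4 Proof of Theorem 8

*Proof.* Case 1 follows from Theorem 6 and the remark after it. Case 2 follows from Lemmas 12 and 18. In case 3, (P) holds and (M) fails, so Lemmas 10 and 14 apply. Case 4 follows from Theorem 4 and Lemma 13, and case 5 from Theorem 4. □

If **P** ≠ **NP**, then MAX SOL(Γ) is thus in **APX** exactly when (P) and (M) hold, and it has a polynomial-time approximation scheme only when it is in **PO**.

Conditions (M), (P) and (S) involve only operations of arity at most four. For fixed $D$, they can therefore be tested in time polynomial in the size of Γ. Condition (BW) is decidable as well [18, Section 3.6].

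Domains of positive integers, which are allowed in [12], are simpler. There every solution is $(\max D)$-approximate, and Section 4.3 never uses $0\in D$. So the problem is in **PO** if (BW) holds, and otherwise it is **APX**-complete if (S) holds. In the remaining case, feasibility is **NP**-hard.

*Example 19.* Let $D=\{0,1,2\}$ and let $r$ be the clause $x\le0\vee y\le1$. Every language containing $r$ is **APX**-hard by [13], and Theorem 8 distinguishes between such languages.

First add the unit clauses $x\le0$ and $x\ge2$. The language is invariant under the semilattice operation with $x*x=x$ and $x*y=1$ for $x\neq y$. The operations $x_2*x_3$ and $x_1*x_2*x_3*x_4$ witness (M) and (P), so the problem is **APX**-complete.

Instead, add the clause $x\le0\vee y\ge2$. This language is invariant under min, so (P) holds. However, the formula $\exists z:(x\le0\vee z\ge2)\wedge(y\le0\vee z\le1)$ defines $x=0\vee y=0$, so (M) fails. The problem is **poly-APX**-complete.

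## 5 Approximability of MIN SOL and MAX AW SOL

Let $\overline\Gamma$ be obtained from Γ by replacing every value $x$ with $d-x$. When speaking of approximation ratios for MAX AW SOL, we count a negative measure as 0. The tractable cases below are due to [18]. The hardness statements extend those of [13] from clausal languages to all finite languages.

**Theorem 20.** *Let Γ be any finite constraint language over $D$.*

1. MIN SOL(Γ) *is in* **PO** *if $\mathrm{Supp}_{\mathbb N}(\overline\Gamma)$ satisfies the bounded width condition, and it is* **APX**-*hard otherwise.*
2. MAX AW SOL(Γ) *is in* **PO** *if $\mathrm{Supp}_{\mathbb Z}(\Gamma)$ satisfies the bounded width condition, and it is* **APX**-*hard otherwise.*

*Proof.* The map $s\mapsto d-s$ is a bijection between the solutions of corresponding instances of MAX SOL($\overline\Gamma$) and MIN SOL(Γ). It sends measure $m$ to $d\,w(V)-m$, so it preserves optimality and additive errors. Theorem 6 now gives the tractable case of part 1. In the other case, apply Lemma 18 to $\overline\Gamma$. The corresponding MIN SOL instance has optimum at most $d\,w(V)=O(\alpha)$, so we obtain an L-reduction.

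For part 2, use Theorem 6 and Lemma 18 with $\mathbb W=\mathbb Z$. In the hard case, add an unconstrained variable of weight $|\kappa|+|X|$ to the instance $I$. The new optimum is at least α and is still $O(\alpha)$. A solution whose measure counts as 0 has error at least α, so any independent set meets the error bound. Any other solution has error at least that of its restriction to $I$, and Lemma 18(b) applies. □

## 6 Conclusions and Open Questions

The five levels of approximability of weighted MAX ONES are the only ones that occur for weighted MAX SOL over finite domains. Once non-zero values can be found efficiently, a condition on ternary polymorphisms decides between a constant ratio and hardness within $n^{1-\varepsilon}$.

Theorem 9 concerns the worst language for large $d$. We have not determined the best ratio for each individual language, nor the worst ratio for small $d$. For $d=1$, Lemma 12 gives $3+\varepsilon$, whereas ratio 2 is achievable [15].

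The proof of Lemma 11 uses the fact that exactly one domain element contributes nothing to the measure. It would be interesting to locate the border of **APX** when several elements have value zero. A finer classification of the hard cases of MAX AW SOL is also left open here.

## A Proof of Theorem 9

The language consists of a single relation with two kinds of tuples. Its *high* tuples have entries close to $d$ and encode an **NP**-hard problem. Its *low* tuples form Hadamard codes and ensure (P) and (M).

**The relation.** Put $j=\lfloor\log_2\ln d\rfloor$, $h=2^j-1$ and $k=\lfloor d/\ln^2d\rfloor$. For large $d$ we have $kh\ge2$ and $k<d-kh$. Define the set of *labels*
$$\Lambda=\{1,\dots,k\}\times(\mathbb F_2^j\setminus\{0\}),$$
and fix a label $\lambda_0$ with first component 1. Call the $kh+1$ values $d-kh,\dots,d$ *high*. Give two of them, $p$ and $q$, the label $\lambda_0$. Give each other label λ to exactly one of the remaining high values, denoted $a_\lambda$.

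The relation $R$ has three coordinates labelled $\lambda_0$ and one coordinate for each other label. For $1\le c\le k$ and $\xi\in\mathbb F_2^j$, define $\psi_{c,\xi}:\Lambda\to\{0,c\}$ by
$$\psi_{c,\xi}(c',\tau)=\begin{cases}c&\text{if }c'=c\text{ and }\xi\cdot\tau=1,\\0&\text{otherwise.}\end{cases}$$
The tuples of $R$ are the following.

- For each $c$ and ξ, there is a *low tuple of class $c$*. It has $\psi_{c,\xi}(\lambda)$ in every coordinate labelled λ.
- There are three *high tuples*. They have $a_\lambda$ in the coordinate labelled $\lambda\ne\lambda_0$, and a permutation of $(q,p,p)$ in the coordinates labelled $\lambda_0$.

Let $\Gamma_d=\{R\}$.

**Conditions (P) and (M).** Let $R_c$ be the set of low tuples of class $c$. It contains the zero tuple. It is also closed under the operation ⊕ that makes $\{0,c\}$ a group with identity 0.

For each $a\in D^+$ we choose a class $c$ and a map $e:D\to\{0,c\}$ such that $e(0)=0$, $e(a)=c$ and $e(R)\subseteq R_c$.

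- If $a\le k$, take $c=a$. Let $e$ fix $a$ and send all other values to 0. It fixes $R_c$ and sends every other tuple of $R$ to zero.
- If $a$ is high with label $(c,\tau)$, choose ξ with $\xi\cdot\tau=1$. Let $e$ send each high value with label λ to $\psi_{c,\xi}(\lambda)$, and all other values to 0. It sends the high tuples into $R_c$ and the low tuples to zero.
- Otherwise $a$ does not occur in $R$. Take $c=1$, and let $e$ send $a$ to 1 and all other values to 0.

In each case,
$$g(x_1,x_2,x_3)=e(x_2)\oplus e(x_3)\quad\text{and}\quad t(x_1,\dots,x_4)=e(x_2)\oplus e(x_3)\oplus e(x_4)$$
are polymorphisms, and $t$ is a Siggers operation. Since $g(0,a,0)=g(0,0,a)=t(a,a,a,a)=c$, both (M) and (P) hold.

**Hardness.** In positive 1-in-3 SAT, one is given a non-empty set of triples of Boolean variables and must make exactly one variable true in each triple. This problem is **NP**-complete [7].

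Given an instance, assign weight 0 to its variables. For each label $\lambda=(c,\tau)\ne\lambda_0$, add a variable $x_\lambda$ of weight $k!/c$. For each triple, impose $R$ with the triple in the coordinates labelled $\lambda_0$ and with $x_\lambda$ in the coordinate labelled λ. The zero assignment is always a solution. Since all constraints share the variables $x_\lambda$, a solution uses either only high tuples or only low tuples.

Reading $q$ as true and $p$ as false, a solution with high tuples exists exactly when the given instance is satisfiable. Its measure is at least
$$(d-kh)\,k!\,(hH_k-1).$$
In a solution with low tuples, at most $2^{j-1}$ of the variables $x_\lambda$ are non-zero, and each of them contributes $k!$. So it is **NP**-hard to achieve any ratio smaller than
$$\frac{(d-kh)(hH_k-1)}{2^{j-1}}.$$
As $d\to\infty$, we have $kh\le d/\ln d$, $h/2^{j-1}\to2$ and $H_k=(1-o(1))\ln d$. The ratio above is therefore $(2-o(1))\,d\ln d$. □
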